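# Learning languages from positive data and a finite number of queries: a short proof of the hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Kinber proved that a learner with full positive data can do more with $n+1$ subset queries, equivalence queries, or counterexamples to conjectures than with $n$. This holds even if the former learner gets only yes/no answers and must converge to an exact grammar, while the latter gets least counterexamples and only needs to be behaviourally correct up to finitely many errors. A short proof of the full theorem is given. The witnessing class consists of the sets of prefixes of binary words with at most $n$ ones, and one three-step construction yields all the lower bounds. The same construction shows that one query can outperform $n$ counterexamples to conjectures. Short proofs of the superset hierarchy and of the simulation of equivalence queries by subset queries are also included.

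## 1. Introduction

In Gold's model [5], a learner reads an enumeration of a language and must arrive at a correct grammar in the limit. In Angluin's model [1], the learner questions a teacher. Jain and Kinber [6] studied learners that have both sources of information but a bounded number of queries. They also studied learners whose conjectures are checked for inclusion in the target until a given number of them have been refuted.

Our main subject is their hierarchy theorem [6, Theorem 19], restated as Theorem 7 below. Its original proof uses languages that carry codes of finite sets of inserted and deleted elements. A diagonalization with four invariants rewrites the code after each query, keeping it clear of the counterexamples already given. A form of Gold's theorem then finishes the argument. For counterexamples to conjectures, the necessary changes are only indicated. The subject is surveyed in [7], and related models are treated in [8,9], but we know of no other proof of the theorem.

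We take as languages the sets of prefixes of finite or infinite binary words with at most $n$ ones. For such languages, *fixing one more bit of the word fixes the reply to any subset or equivalence query, including its least counterexample*. A teacher can therefore answer $n$ queries at the price of $n$ ones, and remains free to make the word finite or infinite. The proof needs no codes, locking sequences or cited results, and it treats the three models together.

For completeness, we also prove three other principal results of [6]:

- the hierarchy for superset queries [6, Theorem 22];
- the advantage of one query over $n$ counterexamples to conjectures [6, Theorem 43], which no longer needs a construction of its own;
- the simulation of restricted equivalence queries by subset queries [6, Theorem 62].

The proof of Theorem 7 depends on none of these.

Several ingredients are borrowed. Lengthening the target whenever the learner conjectures a finite language is Gold's argument [5]. Sequences with a bounded number of nonzero entries are familiar from the study of mind changes (see [4,10] for that subject). Testing at most $n+1$ successive candidates, and protecting replies by commitments about the target, are both done in [6]. Our contribution is the use of prefix languages, which reduces all such commitments to one finite word.

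Sections 2 and 3 contain the definitions. Section 4 proves the hierarchies, and Sections 5 and 6 prove the two comparisons between models.

## 2. Notation and preliminaries

We write $N$ for the natural numbers, $W_i$ for the r.e. language with grammar $i$ in an acceptable numbering, and $\Delta$ for symmetric difference. For $a\in N$, a set $A$ is an *$a$-variant* of $B$ if $\mathrm{card}(A\Delta B)\le a$. It is a *$*$-variant*, or finite variant, if $A\Delta B$ is finite.

A *word* is a finite or infinite sequence of bits. We identify $N$ with the finite words, listed by length and then lexicographically, so shorter words are smaller. The empty word is $\varepsilon$, and $u0^\omega$ is $u$ followed by infinitely many zeros. We write $w\succeq v$ if $v$ is a prefix of $w$, possibly equal to $w$. Put
$$P(w)=\{x \mid x \text{ is a finite prefix of } w\}.$$

**Definition 1** ([5]). A *text* for $L$ is an infinite sequence $T(0),T(1),\ldots$ over $N\cup\{\#\}$ in which the numbers that occur are exactly the members of $L$.

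A *learner* is a total algorithm working in rounds $t=0,1,\ldots$. In round $t$ it outputs a grammar and then reads $T(t)$. We use the word *conjecture* both for this grammar and for its language.

**Definition 2** (see [6]). Let $a\in N\cup\{*\}$. A learner $\mathbf{Ex}^a$-*identifies* $L$ if, on every text for $L$, it converges to a single grammar for an $a$-variant of $L$. It $\mathbf{Bc}^a$-*identifies* $L$ if, on every text for $L$, all but finitely many of its conjectures are $a$-variants of $L$. It identifies a class if it identifies every member. The superscript $0$ is omitted.

Our learners use one fixed grammar for each language of the form $P(u)$ or $P(u0^\omega)$.

## 3. Learning with queries and with negative counterexamples

Let $L$ be the target. A *subset*, *equivalence* or *superset query* presents a grammar for a language $Q$ and asks whether $Q\subseteq L$, $Q=L$ or $Q\supseteq L$. The *counterexamples* are the elements of $Q-L$, $Q\Delta L$ or $L-Q$, respectively. Let $\mathbf I$ be a criterion from Definition 2.

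**Definition 3** ([6]). A *query learner* may ask one query in each round before making its conjecture. $\mathbf{SubQ}^n\mathbf I$, $\mathbf{EquQ}^n\mathbf I$ and $\mathbf{SupQ}^n\mathbf I$ consist of the classes that can be $\mathbf I$-identified with at most $n$ queries of the respective type.

As in [6], we may assume that the bound $n$ is respected on all inputs, even after wrong replies.

**Definition 4** ([6]). For an $\mathbf{NC}^n$-*learner*, each conjecture is treated as a subset query until the teacher has answered "no" $n$ times. After that the teacher gives no information. $\mathbf{NC}^n\mathbf I$ consists of the classes $\mathbf I$-identified by such learners.

In both definitions, the prefix $\mathbf L$ means that each "no" comes with the least counterexample. The prefix $\mathbf{Res}$ (restricted) means that it comes with none.

## 4. Hierarchies based on the number of queries

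### 4.1. Subset queries, equivalence queries and counterexamples to conjectures

A subset query $Q\subseteq P(v)$ has the answer "yes" for every target $P(w)$ with $w\succeq v$. Every other subset or equivalence query can be refuted by one bit.

**Lemma 5.** *Let $v$ be a finite word. Let $Q$ be an equivalence query, or a subset query with $Q\not\subseteq P(v)$. Then there is a bit $b$ such that all targets $P(w)$ with $w\succeq vb$ give the answer "no", with the same least counterexample.*

**Proof.** For a subset query, let $x=\min(Q-P(v))$, and choose $b$ so that $x$ does not begin with $vb$. If $w\succeq vb$, then $x\in Q-P(w)\subseteq Q-P(v)$. So $x$ is the least counterexample.

For an equivalence query, let $b=1$ if $v0\in Q$, and $b=0$ otherwise. If $w\succeq vb$, then $v0\in Q\Delta P(w)$. The least counterexample is therefore no longer than $vb$, and on words of such lengths $P(w)$ agrees with $P(vb)$. □

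The next lemma contains the whole diagonalization.

**Lemma 6.** *Let $\mathbf M$ be an $\mathbf{NC}^n$-learner, or a learner asking at most $n$ subset and equivalence queries in total. Suppose it receives least counterexamples. Then there are a word $w$ and a text for $P(w)$ on which the following hold.*

(i) *The number of ones in $w$ equals the number of "no" answers, and so is at most $n$.*

(ii) *Either $w$ is finite and almost all conjectures are infinite, or $w$ is infinite and infinitely many conjectures are finite.*

*In particular, $\mathbf M$ does not $\mathbf{Bc}^*$-identify $P(w)$.*

**Proof.** We act as the teacher, non-effectively, and keep a finite word $v$, initially $\varepsilon$.

> **Round $t$**
>
> 1. Let $\mathbf M$ act. If a reply is due to a subset query $Q\subseteq P(v)$, answer "yes". If a reply is due to any other query, give the "no" and the counterexample from Lemma 5, and append to $v$ the bit $b$ followed by the bit $1-b$.
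> 2. If the conjecture of this round is a finite language, append $0$ to $v$.
> 3. Let $T(t)$ be the shortest prefix of $v$ not yet shown, or $\#$ if there is none.
>
> **End**

Let $w$ be the finite or infinite limit of $v$. By step 3, $T$ is a text for $P(w)$. Since $w$ extends every value of $v$, all replies are correct for $P(w)$. Each "no" adds exactly one $1$, and nothing else adds any. This gives (i).

Step 1 lengthens $v$ at most $n$ times. Hence $w$ is infinite exactly when step 2 lengthens $v$ infinitely often. This gives (ii). □

**Theorem 7** ([6, Theorem 19]). *For every $n\in N$ there is a class $\mathcal L_n$ such that*

(a) $\mathcal L_n\in\mathbf{ResNC}^{n+1}\mathbf{Ex}\cap\mathbf{ResSubQ}^{n+1}\mathbf{Ex}\cap\mathbf{ResEquQ}^{n+1}\mathbf{Ex}$;

(b) $\mathcal L_n\notin\mathbf{LSubQ}^n\mathbf{Bc}^*\cup\mathbf{LEquQ}^n\mathbf{Bc}^*$;

(c) $\mathcal L_n\notin\mathbf{LNC}^n\mathbf{Bc}^*$.

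**Proof.** Let
$$\mathcal L_n=\{P(w)\mid w\text{ is a finite or infinite word with at most } n \text{ ones}\}.$$

(a) Let $P(w)$ be the target, and let $u$ be the longest word seen so far ($\varepsilon$ if none). Call $P(u0^\omega)$ the current *candidate*. It changes only when $u$ gains a one, so at most $n+1$ candidates occur.

The learner tests each new candidate once, by a subset query, by an equivalence query, or by conjecturing it. While that candidate remains current, the learner conjectures it if the answer was "yes", and conjectures $P(u)$ otherwise. Since $P(u)\subseteq P(w)$, an $\mathbf{NC}^{n+1}$-learner is refuted only at tests, so all its tests are answered.

Eventually $u$ contains all the ones of $w$. If $w$ is infinite, the last candidate is $P(w)$ and passes its test. If $w$ is finite, the last candidate fails because it is infinite, and $u$ eventually equals $w$. In both cases the learner converges to a grammar for $P(w)$.

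(b) and (c) follow from Lemma 6, whose language $P(w)$ belongs to $\mathcal L_n$. □

**Remark 8.** Definition 4 follows the verbal description in [6, Section 4]. The formula in [6, Definition 18] counts *distinct* counterexamples instead. Theorem 7 holds under that reading too.

Part (a) is unaffected. For (c), change step 1 as follows: if $x=\min(Q-P(v))$ has been given before, repeat it and leave $v$ unchanged. This $x$ already lies outside every $P(w)$ with $w\succeq v$, so the reply is correct. Step 1 still lengthens $v$ at most $n$ times, so $P(w)\in\mathcal L_n$ and (ii) holds.

### 4.2. Superset queries

Superset queries do not help $\mathbf{Bc}^*$-learners [6, Theorem 57], so their hierarchy has a different form. Here we keep the plan of [6], including its device of spending two tags on each query. The final diagonalization is the classical one for self-describing and eventually zero functions [2,3].

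**Theorem 9** ([6, Theorem 22]). *For every $n\in N$, some class in $\mathbf{ResSupQ}^{n+1}\mathbf{Ex}$ belongs neither to $\mathbf{LSupQ}^n\mathbf{Ex}^*$ nor to any $\mathbf{LSupQ}^n\mathbf{Bc}^a$ with $a\in N$.*

**Proof.** Let $z_e$ be the finite or infinite word printed by program $e$. For a word $w$ and a set $S\subseteq N$ of *tags*, put
$$L(w,S)=\{2x\mid x\in P(w)\}\cup\{2e+1\mid e\in S\}.$$
Let $\mathcal C$ consist of all $L(w,S)$ such that $\mathrm{card}(S)$ is odd and at most $2n+1$, the word $w$ is infinite, and either $w=z_{\max S}$ or $w$ has finitely many ones.

**Claim 10.** $\mathcal C\in\mathbf{ResSupQ}^{n+1}\mathbf{Ex}$.

**Proof.** Let $u$ be the longest word seen and $R$ the set of tags seen. Whenever $\mathrm{card}(R)$ reaches a new odd value, ask the superset query $L(z_{\max R},N)$. Conjecture $L(z_{\max R},R)$ if the latest answer was "yes", and $L(u0^\omega,R)$ otherwise. The last query is made with $R=S$. As $w$ is infinite, its answer is "yes" exactly when $w=z_{\max S}$. Otherwise $u0^\omega$ eventually equals $w$. □

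Under $\mathbf{Ex}^*$, and under $\mathbf{Bc}^a$ with $a\in N$, the number of errors is eventually bounded along each successful run. So the next claim completes the proof.

**Claim 11.** *No learner $\mathbf M$ with $n$ superset queries and least counterexamples has an eventually bounded number of errors on every text for a member of $\mathcal C$.*

**Proof.** Suppose $\mathbf M$ does. A *position* consists of a finite run $\rho$ of $\mathbf M$ with $k$ queries, all answered, a finite word $v$, and a set $S$ of $2k$ tags. We require that the data of $\rho$ lie in $L(v,S)$, and that its replies be correct for all $L(w,S')$ with $w\succeq v$ and $S'\supseteq S$. The empty run gives a position. Fix a position with the largest $k$; then $k\le n$.

First, for any $e$ and any $w\succeq v$, $\mathbf M$ asks no further query when $\rho$ is continued with data from $L(w,S\cup\{e\})$. Otherwise, stop at the first such query $Q$. The data so far lie in $L(v',S\cup\{e\})$ for some finite $v'\succeq v$. Let $V=\bigcup_{w'\succeq v'}L(w',N)$. If $V\subseteq Q$, answer "yes". If not, answer "no" with $\min(V-Q)$, and put this element into the language by extending $v'$ or adding one tag. Padding to $2k+2$ tags gives a position with $k+1$ queries, a contradiction.

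By the recursion theorem [11], there is a program $e$, larger than all members of $S$, that acts as follows. Write $S_e=S\cup\{e\}$, $\rho_0=\rho$ and $v_0=v$.

> **Stage $s$**
>
> 1. Continue $\rho_s$ by listing $L(v_s0^\omega,S_e)$ in increasing order. By dovetailing, find a finite continuation $\rho_{s+1}$ and an $m$ such that its data form the set $L(v_s0^m,S_e)$, and its last conjecture, made after $\rho_s$, contains more than $s$ numbers $2x$ with $x\succeq v_s0^{m+1}$.
> 2. Extend the printed word to $v_{s+1}=v_s0^m1$.
>
> **End**

Each search succeeds, because $L(v_s0^\omega,S_e)\in\mathcal C$ and almost all conjectures on its text are finite variants of it. Thus $z_e$ is infinite, and the $\rho_s$ combine into a correct run on a text for $L(z_e,S_e)\in\mathcal C$. The conjecture found at stage $s$ has more than $s$ errors for this language, a contradiction. This proves the claim and the theorem. □

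## 5. One query versus a bounded number of counterexamples to conjectures

Intuitively, if we remove from $\mathcal L_n$ the finite words with fewer than $n$ ones, then only the candidate with $n$ ones needs a test. An $\mathbf{NC}^n$-learner cannot save its counterexamples for that moment.

**Theorem 12** ([6, Theorem 43]). *For every $n\in N$,*
$$(\mathbf{ResSubQ}^1\mathbf{Ex}\cap\mathbf{ResEquQ}^1\mathbf{Ex})-\mathbf{LNC}^n\mathbf{Bc}^*\neq\emptyset.$$

**Proof.** Let $\mathcal L$ consist of those $P(w)\in\mathcal L_n$ for which $w$ is infinite or has exactly $n$ ones. To learn $\mathcal L$ with one query, use the learner of Theorem 7(a), but accept candidates with fewer than $n$ ones without a test.

Given an $\mathbf{NC}^n$-learner, take $w$ from Lemma 6. It suffices to check that $P(w)\in\mathcal L$. This is clear if $w$ is infinite. If $w$ is finite, then by (ii) almost all conjectures are infinite, and so are not subsets of $P(w)$. The teacher therefore says "no" $n$ times, and by (i) $w$ has exactly $n$ ones. □

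**Remark 13.** For this theorem, repeated counterexamples must be counted, as in Definition 4. If only distinct ones counted, the statement would be false for $n\ge2$. A learner could first conjecture $N$ and, unless $L=N$, obtain $x=\min(N-L)$. It could then simulate a learner with one subset query, adding $x$ to every conjecture except the one used to pose the query. This costs one error and at most two distinct counterexamples.

## 6. Equivalence queries versus subset queries

As in [6], we simulate a learner while answering all its equivalence queries negatively. The original proof tracks a witness for each query and searches for the first query that equals the target. It is enough to track the union of the queries that are subsets of the target.

**Theorem 14** ([6, Theorem 62]). *For every $n\in N$, $\mathbf{ResEquQ}^n\mathbf{Bc}^*\subseteq\mathbf{ResSubQ}^n\mathbf{Bc}^*$.*

**Proof.** Let $\mathbf M$ be the given learner, and let $L$ be a target that it identifies. Run $\mathbf M$ on the text, tell it "no" at every query, and pass each queried language to the teacher as a subset query. Let $U$ be the union of the languages confirmed so far. Then $U\subseteq L$, and $U$ is eventually constant.

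In round $t$, let $p_t$ be the grammar output by $\mathbf M$ and $F_t$ the finite set of data seen. Output a grammar that enumerates $U$ and, in parallel, enumerates $W_{p_t}$ until all of $F_t$ has appeared in $U$. Consider the final value of $U$.

*Case 1: $U=L$.* For large $t$ the second enumeration stops, so the conjecture is the union of $L$ and a finite set.

*Case 2: $U\ne L$.* No queried language equals $L$, so all answers given to $\mathbf M$ were correct. For large $t$ we have $F_t\not\subseteq U$, and the conjecture is $U\cup W_{p_t}$. For almost all $t$ this is a finite variant of $L$, since $W_{p_t}$ is one and $U\subseteq L$. □

## 7. Conclusion

The hierarchies for subset queries, equivalence queries and counterexamples to conjectures all follow from one property of prefix languages: a reply can be fixed by a single bit. The witnessing class $\mathcal L_n$ is an indexed family of regular languages. Lemma 6 uses no computability, so the lower bounds also hold for noncomputable learners that query arbitrary sets and mix subset and equivalence queries. We have not treated counterexamples bounded by the data seen so far, which are the subject of a separate remark after Theorem 19 in [6] and of [8].
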